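# A trichotomy for lifting conditional linear Gaussian Bayesian networks

Claude

*Autonomous unpublished manuscript*

**Keywords:** Lifting, Hybrid Bayesian networks, Conditional linear Gaussian networks, Evidence, Computational complexity

## Abstract

Lifted inference in parameterized Gaussian Bayesian networks can group evidence even when no two observed values are equal. Whether this survives the addition of discrete variables has been open. We classify all parameterized conditional linear Gaussian networks in which discrete variables select the parameters of their children and only continuous variables are aggregated. A syntactic test puts every structure into one of three types. Type I is tractable for all evidence. Type II is tractable when the observed continuous variables form a bounded number of complete blocks, and is #P-hard when values may be missing arbitrarily. Type III is #P-hard even when no value is missing. Tractable means that, for a fixed structure, a deterministic algorithm computes $k$ digits of the answer in time polynomial in $k$, the number of ground variables, and the magnitude of the numerical input. The tractable cases include networks of unbounded treewidth whose evidence breaks every symmetry. The hardness results hold for a fixed choice of parameters, use soft evidence and noisy readings, and also give #BIS-hardness of approximation.

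## 1. Introduction

Bayesian networks that describe every member of a population contain very many random variables (randvars). Lifted inference, introduced by Poole [1], indexes such randvars by logical variables (logvars) and works with the resulting parameterized randvars (PRVs). It usually relies on many individuals sharing the same evidence. Real-valued measurements almost never repeat, so they appear to leave nothing to lift.

Hartwig, Möller, and Braun [2] showed otherwise for Gaussian Bayesian networks (GBNs). If the observed randvars fill complete tables, a condition they call a *liftable query*, the observed values can be added up in groups. They ask for a wider class of liftable queries and for a lifted treatment of hybrid networks, which mix discrete and continuous randvars. Much more is at stake in the hybrid case. A ground GBN can always be solved in cubic time. With one hidden discrete randvar per individual, the posterior is a mixture of exponentially many Gaussians.

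This article determines which parameterized conditional linear Gaussian (CLG) networks can be lifted. The answer depends on where logvars *cross*, as medicines and patients do in a model with PRVs for medicines, for patients, and for pairs. We make the following contributions:

1. We give a polynomial-time algorithm for arbitrary evidence when no logvar of a discrete PRV crosses another logvar (type I).
2. We give a polynomial-time algorithm for liftable evidence when such logvars cross, but only at PRVs whose distribution they do not switch (type II).
3. We prove that every type II structure is #P-hard for arbitrary evidence.
4. We prove that every remaining structure (type III) is #P-hard even for complete tables of evidence.

For type II, the liftability condition of [2] therefore separates polynomial time from #P-hardness. The algorithms are deterministic and reach any requested precision. Their running time is polynomial in the domain sizes and in the magnitude of the numbers, with a degree that depends on the structure. Dependence on the magnitude is unavoidable unless P = NP. The lower bounds allow soft evidence on discrete randvars and noisy readings of continuous ones, both of which the algorithms also accept.

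Section 2 fixes the notation, Section 3 discusses related work, and Section 4 introduces a running example. Section 5 constructs a factorization of the joint distribution, which Section 6 uses to answer queries. Section 7 proves the lower bounds and states the classification. Section 8 concludes.

## 2. Fundamental concepts and notation

For a set $A$ of logvars with finite nonempty domains, $D(A)$ is the product of the domains and $n(A)=|D(A)|$. We write $a|_A$ for the restriction of an assignment $a$ to $A$. Norms are Euclidean or spectral.

### 2.1. Parameterized conditional linear Gaussian networks

**Definition 1** *(Structure, parameters).* A *structure* is a directed acyclic graph of PRVs. Each PRV $s$ has a set $L_s$ of logvars and is either continuous or discrete, with a finite range of at least two values. Discrete PRVs have only discrete parents. A discrete parent $u$ of any PRV $s$ satisfies $L_u\subseteq L_s$.

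Grounding creates an *atom* $s(a)$ for every $a\in D(L_s)$. Let $\delta$ be the joint value of the atoms $u(a|_{L_u})$ over the discrete parents $u$ of $s$. A discrete atom is drawn from a table row indexed by $\delta$. A continuous atom has the value

$$Y_s(a)=\eta_s(\delta)+\sum_{u}\zeta_{us}(\delta)\,(\mathrm{Agg}_{us}Y_u)(a)+\mathcal N(0,\lambda_s(\delta)),\qquad \lambda_s(\delta)>0. \tag{1}$$

Here $u$ ranges over the continuous parents, and $(\mathrm{Agg}_{us}Y_u)(a)$ is the sum of $Y_u(a')$ over all $a'$ that agree with $a$ on $L_u\cap L_s$. The *parameters* are the tables and the functions $\eta,\zeta,\lambda$.

Without discrete PRVs, these are the parameterized GBNs of [2], written with intercepts in place of node means.

Let $V_x$ be the set of PRVs that contain the logvar $x$. We adopt the convention that $V_x$ is connected when edge directions are ignored. Giving each component its own logvar achieves this without changing the ground network. Every logvar has its own domain size.

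### 2.2. Evidence and queries

**Definition 2** *(Evidence).* Evidence $e$ assigns a nonnegative weight to each value of each discrete atom. A continuous atom may have an exact value, a *reading* $\hat Y_s(a)=Y_s(a)+\mathcal N(0,\nu_s)$, both, or neither. The evidence also specifies the sensor variances $\nu_s>0$. A continuous atom without an exact value is *hidden*.

The evidence is *$g$-liftable* if it comes with a partition of every domain into at most $g$ groups, such that the presence of an exact value or a reading for $s(a)$ depends only on $s$ and the groups of the constants in $a$. It is *complete* if it is 1-liftable.

The observed values and the weights may all differ. The evidence of a liftable query in [2, Definition 14] is 2-liftable: one group contains the constants that the query mentions, and the other contains the rest.

Let $z$ range over assignments to all discrete atoms, and let $\omega(z)$ be the product of their weights. The basic quantity is

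$$p(e)=\sum_z \omega(z)\,P(z)\,p(\text{exact values and readings}\mid z).$$

**Definition 3** *(Inference problem).* For a fixed structure, the input consists of domain sizes, rational parameters, rational evidence, and integers $R$ and $k$. The domain sizes, $R$, and $k$ are in unary. The integer $R$ bounds the moduli of all exact values and readings and of $\eta,\zeta,\lambda,1/\lambda,\nu,1/\nu$. The task is to compute $p(e)$ within a factor $1\pm2^{-k}$.

We write $N$ for the number of atoms. The degree of a polynomial bound may depend on the structure and on $g$.

### 2.3. Crossing logical variables

**Definition 4** *(Crossing, type).* Logvars $x$ and $y$ *cross* if $V_x\cap V_y\ne\emptyset$ and neither set contains the other. For a discrete PRV $s$, let $K_s=L_s$. For a continuous PRV $s$, let $K_s$ be the union of the logvar sets of its discrete parents. The logvars in $K_s$ are said to *switch* $s$. Let $\mathcal K=\bigcup_sK_s$, the set of all logvars of discrete PRVs. A structure has

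- *type I* if no logvar in $\mathcal K$ crosses any logvar,
- *type III* if, for some $s$, a logvar in $K_s$ crosses a logvar in $L_s$,
- *type II* otherwise.

## 3. Related work

Exact inference in ground CLG networks is due to Lauritzen [3] and Lauritzen and Jensen [4]. Its cost is exponential in the number of hidden discrete neighbors of a connected set of continuous randvars. Lerner and Parr [5] showed that even approximate inference is NP-hard on polytrees with individual parameters at each node.

Exact lifted algorithms for continuous models treat pairwise Gaussian potentials [6] and parameterized GBNs [2]. Lifted methods for hybrid models include variational approaches [7,8], which do not guarantee a prescribed precision in polynomial time. Functional tensors [9] extend plated variable elimination to Gaussian factors and treat Gaussian mixtures by moment matching or sampling.

In the discrete setting, distinct soft evidence on individuals can be lifted in some models [10], while evidence on pairs is #P-hard in general [11]. Special cases such as low Boolean rank [12] and bounded treewidth (see [13]) remain tractable. The model for our classification is the dichotomy of Dalvi and Suciu [14]. The closest structural result is that of Obermeyer et al. [15]. Under the exponential time hypothesis, a discrete plated factor graph is tractable exactly when it has no minor of the form $u(x)-v(x,y)-w(y)$. Every type II structure has a path of this form, yet is tractable for liftable evidence. We know of no earlier classification for hybrid relational models, and no earlier polynomial-time guarantee covering type II.

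Several of our tools are known. Section 5.4 uses the strata of balanced analysis of variance [16,17], which also underlie the lifted inverse in [2] and the analysis of Gaussian crossed effects in [18]. Splitting into groups is a form of shattering [19]. The accuracy of lattice sums for Gaussians is classical [20,21]. The lower bounds use quasi-definite matrices [22], the path formula for inverse matrices [23], and a numerical variant of interpolation [24].

## 4. A running example with discrete variables

We start from the hospital network of [2]. The effectiveness $E(M)$ of a medicine and the severity $S(P)$ of a patient's disease are the parents of the intake $I(M,P)$. Severity and intake are the parents of the health $H(P)$, which is the parent of the doctors' workload $W(D)$. Only the logvars $M$ and $P$ cross.

**Example 1.** Adding a discrete parent $\mathit{Shift}(D)$ of $W(D)$ gives type I. Adding a discrete parent $\mathit{Batch}(M)$ of $E(M)$ and a discrete parent $\mathit{Variant}(P)$ of $S(P)$ and $H(P)$ gives type II. If $\mathit{Variant}(P)$ is also a parent of $I(M,P)$, the structure has type III.

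**Example 2.** The ground network of the type II structure has a complete bipartite minor between medicines and patients. Take unit edge weights and zero intercepts, and let bars denote averages. Up to a constant factor, the exponent in the density of the intakes is

$$\begin{aligned}\sum_{m,p}(I_{mp}-E_m-S_p)^2={}&\sum_{m,p}(I_{mp}-\bar I_{m\cdot}-\bar I_{\cdot p}+\bar I)^2+n(P)\sum_m(\bar I_{m\cdot}-\bar I-E_m+\bar E)^2\\&+n(M)\sum_p(\bar I_{\cdot p}-\bar I-S_p+\bar S)^2+n(M)\,n(P)\,(\bar I-\bar E-\bar S)^2.\end{aligned}$$

Medicines and patients thus interact only through three averages, whatever the distributions of $E$ and $S$. This fails if intakes are observed in an irregular pattern, or if their variance depends on the patient.

## 5. Constructing a lifted factorization

Structures of types I and II satisfy

$$x\in K_s,\ y\in L_s\quad\Longrightarrow\quad V_x\subseteq V_y\ \text{ or }\ V_y\subseteq V_x. \tag{2}$$

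We assume (2) in this section and the next. Neither section needs the sets $V_x$ to be connected.

### 5.1. Splitting into groups

**Lemma 1.** *An instance with $g$-liftable evidence can be rewritten as an instance with complete evidence. The new structure satisfies (2), and its size is bounded in terms of $g$ and the old structure.*

**Proof.** Let ${\uparrow}x=\{y:V_x\subseteq V_y\}$. If $x\in L_s$, then ${\uparrow}x\subseteq L_s$. Create a PRV $(s,\gamma)$ for every assignment $\gamma$ of groups to $L_s$. For each $x\in L_s$, give it the logvar $(x,\gamma|_{\uparrow x})$, whose domain is the group $\gamma(x)$. For every edge $u\to s$, add the edges $(u,\gamma')\to(s,\gamma)$ for which $\gamma$ and $\gamma'$ agree on $L_u\cap L_s$, with the same parameters.

The ends of such an edge share exactly the new logvars that come from $L_u\cap L_s$. Hence the ground network is unchanged, and the evidence is complete. The logvars switching $(s,\gamma)$ are those that come from $K_s$. If $V_x\subseteq V_y$, then ${\uparrow}y\subseteq{\uparrow}x$, so every new PRV containing $(x,\gamma|_{\uparrow x})$ contains $(y,\gamma|_{\uparrow y})$. This gives (2). □

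From now on, **either the structure has type I or the evidence is complete**. We merge logvars with equal sets $V_x$ into one logvar with the product domain. Then $V_x\subseteq V_y$ defines a partial order $x\le y$. The sets $L_s$, $K_s$, and $\mathcal K$ are *up-sets*, that is, they are closed upward in this order.

### 5.2. The tree of totals

**Definition 5** *(Stem).* A *stem* is a totally ordered up-set contained in $\mathcal K$, possibly empty. For a nonempty stem $A$, the stem $A^-$ is obtained by removing its least element.

**Lemma 2.** *Every $K_s$ is a stem, and so is every up-set contained in a stem. If an up-set $A\subseteq L_s$ is not contained in $K_s$, then $K_s\subseteq A$ and no minimal element of $A$ lies in $K_s$.*

**Proof.** By (2), $K_s$ is totally ordered. The second claim is immediate. For the third, take $y\in A\setminus K_s$. By (2), $y$ is comparable with every element of $K_s$. It is above none of them because $K_s$ is an up-set, so it is strictly below all of them. □

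The *ground tree* has a node $(A,a)$ for every stem $A$ and every $a\in D(A)$. The parent of $(A,a)$ is $(A^-,a|_{A^-})$. The tree has bounded depth and $O(N)$ nodes. We place a discrete atom $s(a)$ at the node $(L_s,a)$.

**Definition 6** *(Total).* Let $s$ be continuous and let $v=(A,a)$ be a node with $A\subseteq L_s$. The *total* $T_s(v)$ is the sum of the hidden atoms $s(a')$ with $a'|_A=a$. It is placed at $v$. Totals that are empty sums are the constant zero and are not counted as variables.

For every nonempty stem $A\subseteq L_s$ and every $a\in D(A^-)$, the totals satisfy

$$T_s(A^-,a)=\sum_{a':\ a'|_{A^-}=a}T_s(A,a'). \tag{3}$$

In each nontrivial equation (3), select one variable on the right. The totals that are never selected are *free*, and they form a vector $t\in\mathbb R^d$. Solving (3) from the root downward writes every total as a signed sum of distinct free totals. Thus $t$ parameterizes the solutions of (3), and also its integer solutions.

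Let $\mathrm{Av}_A$ denote averaging over all logvars outside $A$, and set $\mathrm{Av}_{\emptyset^-}=0$.

**Lemma 3.** *The linear map from the hidden atoms to $t$ is surjective. It has polynomial norm and a right inverse of polynomial norm.*

**Proof.** Given $t$, compute all totals from (3). For type I, the set $L_s\cap\mathcal K$ is a stem that contains all other stems in $L_s$. Spread each total at this stem evenly over its hidden atoms.

For complete evidence and a hidden PRV $s$, the totals prescribe $\mathrm{Av}_AY_s$ for every stem $A\subseteq L_s$. Put

$$Y_s=\sum_{\text{stems }A\subseteq L_s}(\mathrm{Av}_A-\mathrm{Av}_{A^-})Y_s, \tag{4}$$

with the prescribed averages on the right. By (3), the term for $A\neq\emptyset$ sums to zero along the least logvar of $A$. Averaging outside a stem $A_0$ therefore removes all terms with $A\not\subseteq A_0$. The others telescope to the prescribed average for $A_0$. All coefficients are polynomially bounded. □

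Let $p(z,t,e)$ be the joint density of the discrete atoms, the free totals, and the evidence, including the weights. A *lifted factorization* is an identity

$$p(z,t,e)=\prod_v\phi_v, \tag{5}$$

where $\phi_v\ge0$ depends only on the discrete atoms and totals at $v$ and its ancestors. We also require that $\phi_v$ can be evaluated to any polynomial number of digits in polynomial time.

The tables and weights of discrete atoms already have this form. The remaining factors will be Gaussian integrals with rational data, which are evaluated by linear algebra. They converge because an acyclic network has a unit triangular map from values to noise terms.

### 5.3. The base case: type I with arbitrary evidence

**Lemma 4.** *A type I structure has a lifted factorization for all evidence.*

**Proof.** Let $A_s=L_s\cap\mathcal K$. Assign each continuous atom $s(a)$ to the node $v=(A_s,a|_{A_s})$. Its discrete parents lie at $v$ or above. Consider a continuous parent $u$ of $s$.

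Suppose $u$ and $s$ share a logvar $y\notin\mathcal K$. No element of $A_s\cup A_u$ crosses $y$, and none lies below $y$, since $\mathcal K$ is an up-set. All of them therefore lie above $y$, which gives $A_s=A_u$. The atoms in $(\mathrm{Agg}_{us}Y_u)(a)$ are then assigned to $v$ as well.

Otherwise $L_u\cap L_s$ is a stem contained in $A_s$. Then $(\mathrm{Agg}_{us}Y_u)(a)$ is a known constant plus a total at $v$ or above.

Consequently, once $z$ and the totals are fixed, the densities of the atoms assigned to $v$ and of their readings involve no hidden atom assigned elsewhere. Integrate their product over the hidden atoms assigned to $v$, eliminating one atom per PRV by means of its total. This gives the continuous part of $\phi_v$. The change of coordinates from the totals at the stems $A_s$ to $t$ is unimodular. □

### 5.4. Allowing for crossings

**Lemma 5.** *A structure satisfying (2) has a lifted factorization for complete evidence.*

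**Proof.** Fix $z$. Regard $Y_s$ as an element of $\mathcal H_s=\mathbb R^{D(L_s)}$. Regard $\eta_s,\zeta_{us},\lambda_s$ as functions of the coordinates in $K_s$. The normalizing constants of the Gaussian densities are factors at nodes with stem $K_s$. What remains is $\exp(-Q/2)$, where

$$Q=\sum_s\|\lambda_s^{-1/2}r_s\|^2+\sum_{s\text{ read}}\nu_s^{-1}\|Y_s-\hat Y_s\|^2,\qquad r_s=Y_s-\eta_s-\sum_u\zeta_{us}\mathrm{Agg}_{us}Y_u .$$

*Step 1: Decomposition.* For an up-set $A\subseteq L_s$, let $\mathcal H_{s,A}$ contain the functions that depend only on $A$ and sum to zero along every minimal logvar of $A$. The space $\mathcal H_s$ is the orthogonal sum of these spaces. Indeed, they arise from the usual analysis-of-variance strata, indexed by subsets of $L_s$, by collecting subsets with the same upward closure.

Let $\mathcal G_s$ be the sum of the $\mathcal H_{s,A}$ for which $A$ is a stem. The projection of $Y_s$ onto $\mathcal G_s$ is the right side of (4).

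Now let $A$ be an up-set that is not a stem. By Lemma 2, whenever $A\subseteq L_s$, the set $K_s$ lies in $A$ and avoids its minimal elements. Let $K^A$ be the union of these sets $K_s$. If $A\subseteq L_s\cap L_{s'}$, then $K_s\subseteq L_{s'}$, so (2) makes every element of $K_s$ comparable with every element of $K_{s'}$. Hence $K^A$ is a stem. It contains no minimal element of $A$. Therefore $\mathcal H_{s,A}$ is the orthogonal sum, over $a\in D(K^A)$, of the subspaces $\mathcal H_{s,A,a}$ of functions supported on the extensions of $a$.

*Step 2: Invariance.* Multiplication by $\zeta_{us}$ or $\lambda_s^{-1/2}$ acts on $\mathcal H_{s,A,a}$ as a scalar. This scalar is determined by the discrete atoms at $(K^A,a)$ and above. Being self-adjoint, the multiplication also preserves $\mathcal G_s$.

If $A\subseteq L_s$, the operator $\mathrm{Agg}_{us}$ sends $f\in\mathcal H_{u,A}$ to $n(L_u\setminus L_s)f\in\mathcal H_{s,A}$. Otherwise some minimal logvar of $A$ lies outside the up-set $L_s$ and is summed over, so the image is zero. Finally, $\eta_s\in\mathcal G_s$. It follows that

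$$Q=Q_{\mathcal G}+\sum_{A,a}Q_{A,a},$$

where $Q_{\mathcal G}$ involves only the components in the spaces $\mathcal G_s$, and $Q_{A,a}$ only those in the spaces $\mathcal H_{s,A,a}$.

Each PRV is entirely hidden or entirely observed, so the variables of integration split in the same way. Integrating $\exp(-Q_{A,a}/2)$ gives a factor at the node $(K^A,a)$. By Lemma 3, the hidden components that remain are in linear bijection with $t$. The Jacobian is the square root of a computable rational number that does not depend on $z$.

*Step 3: Locality of $Q_{\mathcal G}$.* By Lemma 2, a stem $A\subseteq L_s$ is either contained in $K_s$ or strictly contains it. In the latter case, multiplication by $\lambda_s^{-1/2}$ preserves $\mathcal H_{s,A}$. Hence the contribution of $r_s$ to $Q_{\mathcal G}$ is

$$\|\lambda_s^{-1/2}\mathrm{Av}_{K_s}r_s\|^2+\sum_{\text{stems }A:\ K_s\subsetneq A\subseteq L_s}\|\lambda_s^{-1/2}(\mathrm{Av}_A-\mathrm{Av}_{A^-})r_s\|^2. \tag{6}$$

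For every stem $A$ with $K_s\subseteq A\subseteq L_s$,

$$\mathrm{Av}_Ar_s=\mathrm{Av}_AY_s-\eta_s-\sum_u\zeta_{us}\,n(L_u\setminus L_s)\,\mathrm{Av}_{A\cap L_u}Y_u .$$

The set $A\cap L_u$ is a stem. The value of this expression at $a\in D(A)$ thus depends only on the discrete atoms and totals at $(A,a)$ and above. So (6) is a sum of terms that each belong to one node. The same argument applies to $Y_s-\hat Y_s$. □

## 6. Lifted query answering

The factorization (5) still contains continuous variables. We replace them by lattice points, with a relative error that is small simultaneously for all $z$.

### 6.1. Summing over a lattice

**Lemma 6.** *There are polynomially bounded integers $1/h$ and $H$ with the following property. Let $\Lambda$ be the set of $t\in h\mathbb Z^d$ for which every total lies in $[-H,H]$. Then*

$$h^d\sum_z\sum_{t\in\Lambda}p(z,t,e)=(1\pm2^{-k})\,p(e).$$

**Proof.** Fix $z$. The map from values to noise terms is $I-B$, where $B$ has entries bounded by $R$ and is nilpotent of bounded index. Both $I-B$ and its inverse have polynomial norm. The posterior precision matrix of the hidden atoms is a principal submatrix of $(I-B)^\top\mathrm{diag}(\lambda)^{-1}(I-B)$ plus the sensor precisions. This matrix, its inverse, and the posterior mean therefore have polynomial norm.

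By Lemma 3, there is a polynomial bound $q$, independent of $z$, such that

$$p(z,t,e)=p(z,e)\,\mathcal N(t;\mu,\Sigma),\qquad q^{-1}I\preceq\Sigma\preceq qI,\qquad\|\mu\|\le q .$$

Put $m=k+d+2$ and $1/h=\lceil\sqrt{qm}\,\rceil$. Poisson summation gives

$$\Big|h^d\sum_{t\in h\mathbb Z^d}\mathcal N(t;\mu,\Sigma)-1\Big|\le\sum_{j\in\mathbb Z^d\setminus\{0\}}e^{-2\pi^2j^\top\Sigma j/h^2}\le(1+3e^{-2\pi^2m})^d-1\le2^{-k-1}.$$

The same estimate holds for $2\Sigma$. Choose $H\ge\sqrt d\,(q+2\sqrt{qm})$. Every total is at most $\|t\|_1$ in modulus, so an omitted lattice point satisfies $(t-\mu)^\top\Sigma^{-1}(t-\mu)\ge4m$. At such a point,

$$\mathcal N(t;\mu,\Sigma)\le2^{d/2}e^{-m}\mathcal N(t;\mu,2\Sigma).$$

The omitted mass is at most $2^{d/2+1}e^{-m}\le2^{-k-1}$. All $p(z,e)$ are nonnegative, so summing over $z$ preserves the relative error. □

### 6.2. Passing messages

Let every total range over $h\mathbb Z\cap[-H,H]$. Introduce an indeterminate $X_s$ for each continuous PRV. For a stem $A$ and a node $v$, write

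$$X_A^{v}=\prod_{s:\,A\subseteq L_s}X_s^{T_s(v)/h}.$$

From the leaves upward, compute for each node $v$ with stem $A_0$, and each assignment to the variables at $v$ and above,

$$m_v=\phi_v\prod_{A:\ A^-=A_0}\big[X_A^{v}\big]\ \prod_{\substack{v'\text{ child of }v\\ \text{with stem }A}}\ \sum_{\text{variables at }v'}m_{v'}X_A^{v'}. \tag{7}$$

The brackets denote coefficient extraction, which enforces exactly the equations (3). By induction, summing $m_{\mathrm{root}}$ over the variables at the root gives the double sum of Lemma 6.

**Theorem 1.** *The inference problem of Definition 3 can be solved in deterministic polynomial time for every type I structure with arbitrary evidence, and for every type II structure with $g$-liftable evidence, for each fixed $g$.*

**Proof.** Apply Lemma 4, or Lemmas 1 and 5. Then apply Lemma 6 and evaluate (7), with $k$ increased by a constant. A node and its ancestors hold a bounded number of variables, each with polynomially many values. The Laurent polynomials in (7) have a bounded number of indeterminates and degree $O(NH/h)$. Hence there are polynomially many operations. All are additions or multiplications of nonnegative numbers, so floating-point arithmetic with polynomially many bits gives the required relative error. □

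**Corollary 1.** *Under the assumptions of Theorem 1, and if $p(e)>0$, the following can be computed in polynomial time:*

1. *the posterior probability of any assignment to discrete atoms, with relative error $2^{-k}$;*
2. *the posterior density of a fixed number of hidden atoms, or of the query atoms of a liftable query in the sense of [2], at a point bounded by $R$, with relative error $2^{-k}$;*
3. *the posterior means and covariances of continuous atoms, with additive error $2^{-k}$.*

**Proof.** The first two are ratios of values of $p$. A fixed number of query atoms requires only a fixed number of additional singleton groups. For the third, the posterior of one or two hidden atoms is a mixture of Gaussians satisfying the bounds in the proof of Lemma 6. Sum its density against a monomial of degree at most two over a lattice. The monomial changes both error estimates of that proof by polynomial factors only. □

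**Remark 1** *(Magnitudes).* The bound $R$ cannot be given in binary unless P = NP. We adapt the Subset Sum reduction of [5] to a type I structure. Let $s_1,\dots,s_n$ be positive integers with target $s^*$, and let $\theta$ be a large constant multiple of $n$. Let $Z(x)$ be a fair bit.

- Let $Y(x)\sim\mathcal N(0,1+2Z(x))$ have the reading $4\theta s_x$, with sensor variance 1.
- Let $Y'(x)\sim\mathcal N(Z(x),1)$ have the exact value $\frac12-2\theta^2s_x^2$.
- Let $W\sim\mathcal N(\sum_xY(x),1)$ have the exact value $\theta(2\sum_xs_x+s^*)$.

The evidence on $Y$ and $Y'$ gives all $z$ the same likelihood up to a factor $2^{O(n)}$. Given this evidence and $z$, the atom $W$ has mean $\theta\sum_x(2+z_x)s_x$ and variance between 1 and $n+1$. Approximating $\log p(e)$ therefore decides whether some subset sums to $s^*$.

## 7. Complexity analysis

We now show that Theorem 1 covers every structure that it can. We reduce from #BIS, the problem of computing the number $i(G)$ of independent sets of a bipartite graph $G$. This problem is #P-complete [25]. No fully polynomial randomized approximation scheme (FPRAS) for it is known [26,27]. We may assume that $G$ has no isolated vertices.

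Each reduction selects a subtree of the structure and two crossing logvars $x,y$. All other logvars have domain size one. Unselected PRVs get no evidence, and unselected edges are disabled by zero weights or constant tables. The constants of $x$ are *rows*, those of $y$ are *columns*, and their pairs are *cells*.

Selected discrete PRVs use only the values 0 and 1. Unless stated otherwise, selected continuous PRVs have $\eta=0$ and $\zeta=\lambda=\nu=1$, and all their atoms have readings.

For functions of bits $z_i$, write $f\doteq f'$ if $f/f'=c_0\prod_ic_i^{z_i}$, where the constants are positive, computable, and have polynomially bounded logarithms. Evidence weights can cancel or create such factors. We round the weights to polynomially many bits, which changes $p(e)$ by an exponentially small relative error that we ignore.

### 7.1. A matrix for the Gaussian parts

Consider a ground GBN with unit variances and unit edge weights. Suppose all exact values are zero and all hidden atoms have readings. Let $Y$ be the vector of hidden atoms and $r=CY-\eta$ the vector of all noise terms. Let $\Pi$ be the diagonal matrix of sensor precisions, and put

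$$\Omega=\begin{pmatrix}\Pi&C^\top\\ C&-I\end{pmatrix}.$$

The graph of $\Omega$ has a *value node* for every hidden atom and a *noise node* for every atom. A value node is adjacent to its own noise node and to those of its children. If the network is a forest, so is this graph.

The posterior precision of $Y$ is $\Pi+C^\top C$. Block inversion gives

$$\Omega\begin{pmatrix}\mathbb E\,Y\\ \mathbb E\,r\end{pmatrix}=\begin{pmatrix}\Pi\hat Y\\ \eta\end{pmatrix},\qquad \mathrm{Cov}(r)=I+(\Omega^{-1})_{\text{noise},\text{noise}}. \tag{8}$$

For $\eta=0$, the readings $\hat Y=\Pi^{-1}(\Pi+C^\top C)\mu$ make any given vector $\mu$ the posterior mean of $Y$. Taking $\mu$ to be supported on one hidden PRV, we can prescribe the posterior means of that PRV's noise terms.

**Lemma 7.** *Suppose $\Pi=I$ and the graph of $\Omega$ is a forest. Then $\|\Omega^{-1}\|\le1$. An entry of $\Omega^{-1}$ is zero if its two nodes lie in different trees. If they are joined by a path with $\ell$ nodes, its modulus is at least $(\|\Omega\|+\|\Omega\|^2)^{-\ell}$.*

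**Proof.** We have $\Omega^2=\mathrm{diag}(I+C^\top C,\ I+CC^\top)\succeq I$. The same holds for every principal submatrix, since it has the same form. The claim for different trees is clear.

Let $\Omega'$ be obtained by deleting the nodes of the path. The path is unique and its edges have weights $\pm1$, so cofactor expansion shows that the entry is $\pm\det\Omega'/\det\Omega$. Up to sign, this is the reciprocal of the determinant of the Schur complement onto the path. That complement has size $\ell$ and norm at most $\|\Omega\|+\|\Omega\|^2$. □

### 7.2. Two ways of coupling discrete atoms

A *link* between two discrete PRVs is either a common discrete child or a path of continuous PRVs whose ends are their children. All PRVs of a link contain both $x$ and $y$.

**Lemma 8.** *A link has fixed parameters with the following property. Let $z,z'$ be the two bits that it joins in a cell. For every polynomially bounded rational $J$, the evidence in that cell can be chosen to contribute a factor $\doteq e^{Jzz'}$.*

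**Proof.** Let a discrete child equal $zz'$, and give its value 1 the weight $e^J$.

For a continuous path, give the first PRV the variance $1/(1+z)$ and the last PRV the intercept $z'$. The two PRVs may coincide. For $z=0$, equation (8) shows that the first noise term $r$ has a posterior $\mathcal N(\mu+\gamma z',\Gamma)$. Here $\Gamma$ and $\gamma$ are constants, $\gamma\ne0$ by Lemma 7, and the readings can set $\mu$ freely. Changing $z$ to 1 multiplies the density of the evidence by

$$\mathbb E\big[\sqrt2\,e^{-r^2/2}\big]=\sqrt{\frac2{1+\Gamma}}\exp\Big(-\frac{(\mu+\gamma z')^2}{2(1+\Gamma)}\Big).$$

The coefficient of $zz'$ in the logarithm is $-(2\mu\gamma+\gamma^2)/(2+2\Gamma)$. It equals $J$ for a suitable $\mu=O(1+|J|)$. □

The second construction couples different cells. An *arm* is a selected tree of continuous PRVs with one or two distinguished leaves, called *ports*, which are not adjacent to each other. One other PRV of the arm is *switched*: its atom $i$ has variance $1/(1+z_i)$, where $z_i$ is the value of a discrete parent. We require that deleting the port atoms leaves a forest with at most one switched atom in each tree.

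Atoms that are neither ports nor switched may be *blocked* in one of two ways. They may get the exact value zero, which deletes their value node. If they have no children, they may instead get no evidence, which deletes both of their nodes.

Let $\Omega_0$ be the matrix $\Omega$ for $z=0$, without the nodes of the port atoms. For a port atom $w$, let $u_w$ be the indicator vector of the nodes of $\Omega_0$ adjacent to its nodes. Let $\sigma_w=1$ if the port is a child of its neighbor, and $\sigma_w=-1$ if it is a parent. Let $g_{iw}$ be the entry of $\Omega_0^{-1}u_w$ at the noise node of the switched atom $i$.

**Lemma 9.** *Let $v_i$ be polynomially bounded rationals. There are an inverse-polynomial rational $\rho$ and functions $f_z$, analytic and polynomially bounded on the complex disc $|\tau|\le\rho$, such that*

$$f_z(0)=-\frac12\sum_w\sigma_w\Big(\sum_ig_{iw}v_iz_i\Big)^2. \tag{9}$$

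*For every rational $\tau\in(0,\rho]$ of inverse-polynomial size, one can compute polynomially bounded evidence for the arm whose density given $z$ is $\doteq\exp f_z(\tau)$.*

**Proof.** Put $\varepsilon=\tau^2$. Choose the sensor variance of a parent port so that $\nu/(1+\nu)=\varepsilon$. Choose that of a child port so that $1/(1+\nu)=\varepsilon$. The two nodes of a port atom form a block of $\Omega$ with inverse

$$\begin{pmatrix}1/\nu&1\\1&-1\end{pmatrix}^{-1}=\frac1{1+\nu}\begin{pmatrix}\nu&\nu\\ \nu&-1\end{pmatrix}.$$

A parent port is attached through its value node, and a child port through its noise node. Eliminating all port nodes thus gives the Schur complement $\Omega_0+\varepsilon W$, where $W=\sum_w\sigma_wu_wu_w^\top$.

Choose $\rho\le1/2$ with $\rho^2\|W\|\le1/4$. For $z=0$, let $\Gamma(\varepsilon)$ be the posterior covariance of the switched noise terms. By (8), it is the identity plus a principal submatrix of $(\Omega_0+\varepsilon W)^{-1}$. Write

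$$I+\Gamma(\varepsilon)=\Delta+X(\varepsilon),\qquad X(0)=0.$$

By Lemma 7, $\Delta$ is diagonal with entries in $[1,3]$. The Neumann series shows that $X$ is analytic for $|\varepsilon|\le\rho^2$, with $\|X(\varepsilon)\|\le2|\varepsilon|\|W\|\le1/2$ and

$$X'(0)_{ij}=-\sum_w\sigma_wg_{iw}g_{jw}.$$

Choose the readings so that, for $z=0$, the switched noise terms have the posterior mean $\mu=\Delta v/\tau$. Let the subscript $z$ denote restriction to the indices with $z_i=1$. Relative to $z=0$, the density of the evidence is

$$\mathbb E\prod_{i:z_i=1}\sqrt2\,e^{-r_i^2/2}=2^{|z|/2}\det(\Delta_z+X_z)^{-1/2}\exp\Big(-\tfrac12\mu_z^\top(\Delta_z+X_z)^{-1}\mu_z\Big).$$

Since $\Delta$ is diagonal, this is $\doteq\exp f_z(\tau)$ with

$$f_z(\tau)=-\tfrac12\log\det(I+\Delta_z^{-1}X_z)-\frac1{2\tau^2}(\Delta v)_z^\top\big[(\Delta_z+X_z)^{-1}-\Delta_z^{-1}\big](\Delta v)_z .$$

The bracket has norm at most $4|\tau|^2\|W\|$. Hence $f_z$ extends analytically to $\tau=0$ and is polynomially bounded on the disc. Its value at zero is $\frac12v_z^\top X'(0)_zv_z$, which is (9). □

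### 7.3. Encoding independent sets

**Lemma 10.** *Fix a structure of type II or III. There are fixed parameters for which the following holds. Given $G$ and an integer $\beta$ in unary, one can compute domain sizes that depend only on $G$, an inverse-polynomial $\rho$, and evidence $e_\tau$ for inverse-polynomial rationals $\tau\in(0,\rho]$, such that*

$$p(e_\tau)=c(\tau)F(\tau),\qquad F(\tau)=\sum_z\exp\Psi_z(\tau).$$

*Here $c(\tau)>0$ is computable to polynomially many digits, and the sum has at most $2^N$ terms. Each $\Psi_z$ is analytic and polynomially bounded on $|\tau|\le\rho$. Exactly $i(G)$ terms have $\Psi_z(0)=0$, and all others have $\Psi_z(0)\le-\beta$. For type III, the evidence is complete.*

**Proof.** We first make an observation that applies to both types. Let $x,y$ cross, and let $\mathcal C$ be a connected component of $V_x\cap V_y$. Since $V_x$ is connected and differs from $\mathcal C$, the set $\mathcal C$ has a neighbor in $V_x\setminus V_y$. We call such a neighbor an *$x$-port*. Likewise, $\mathcal C$ has a *$y$-port*. By Definition 1, a discrete port is a parent of its neighbors in $\mathcal C$.

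*Type III: selecting the subtree.* Let $x\in K_s$ cross $y\in L_s$, and let $\mathcal C$ contain $s$. There is a discrete PRV $Z$ containing $x$ that is $s$ or a parent of $s$. Either $Z\in\mathcal C$ or $Z$ is an $x$-port. Select a simple path $\pi$ from an $x$-port to a $y$-port with nonempty interior in $\mathcal C$. If $Z$ is a port, start $\pi$ at $Z$.

If all of $\pi$ is continuous, then $Z\in\mathcal C$. Select also a shortest path in $\mathcal C$ from the interior of $\pi$ to a discrete PRV. Call this PRV a *bit*. The selected continuous PRVs form one arm with two ports, switched by the bit.

Otherwise, the *bits* are the discrete PRVs on $\pi$ that are not colliders, where a collider has two parents on $\pi$. There is at least one bit, because both neighbors of a discrete collider are bits. Consecutive bits are joined by an edge or by a link. If the $x$-port is continuous, the part of $\pi$ before the first bit is an arm switched by that bit. The same holds for the $y$-port and the last bit.

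A bit with a selected parent copies it. All other bits are fair. To *tie* a link means to give it the factor $\exp(-\beta(z-z')^2)$, which Lemma 8 and the weights allow.

In every arm, the switched PRV lies in $\mathcal C$, and deleting the port atoms leaves one identical tree per cell. We block no atoms. By Lemma 7, $g_{iw}$ is a nonzero constant for each port when the cell $i$ lies in the row or column of $w$, and is zero otherwise. At $\tau=0$, the arms therefore contribute the exponent

$$\kappa_x\sum_{\text{rows}}\Big(\sum_{i\in\text{row}}v_iz_i\Big)^2+\kappa_y\sum_{\text{columns}}\Big(\sum_{i\in\text{column}}v_iz_i\Big)^2. \tag{10}$$

A term is present exactly when the corresponding port is continuous, and its constant $\kappa$ is then nonzero. If there are two arms, each term uses the bit that switches its arm. We may add any polynomially bounded linear function of the bits.

*Type III, both ports discrete.* Both end edges of $\pi$ point inward. So $\pi$ has a collider and hence a link. Let the rows and columns be the two sides of $G$. Give one link the factor $e^{-\beta zz'}$ in the cells that are edges of $G$, and the factor 1 in the other cells. Tie all other links. The exponent is zero exactly when all ties hold and the ports encode an independent set. Otherwise it is at most $-\beta$.

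*Type III, some port continuous.* By symmetry, assume that the $y$-port is continuous. Tie all links. Take one row for each vertex of $G$, one column for each edge, and one private column for each vertex. Choose an integer $\theta=O(\sqrt\beta)$ with $|\kappa|\theta^2\ge\beta$ for each constant in (10). Put $\xi_j=1$ for vertices on one side of $G$, and $\xi_j=-\mathrm{sign}\,\kappa_y$ on the other side.

In row $j$, put $v=\xi_j\theta$ in the columns of the $d_j$ edges at $j$. If the $x$-port is continuous, also put $v=\mathrm{sign}(\kappa_x)\,d_j\xi_j\theta$ in the private column of $j$. These cells are *active*, and all others have $v=0$. If the $x$-port is continuous, use zero weights to fix all bits in inactive cells at 0.

Up to linear terms, an edge column contributes $-2|\kappa_y|\theta^2zz'$, where $z,z'$ are the bits of its two active cells. A private column contributes only linear terms.

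If the $x$-port is discrete, the ties and copies make all bits of a row equal. If it is continuous, let $\ell\in\{0,\dots,d_j\}$ count the ones among the edge cells of row $j$, and let $z^*$ be the bit of its private cell. Up to linear terms, the row contributes

$$\begin{cases}-|\kappa_x|\theta^2(\ell-d_jz^*)^2&\text{if }\kappa_x<0,\\[2pt] -\kappa_x\theta^2(\ell+d_jz^*)(2d_j-\ell-d_jz^*)&\text{if }\kappa_x>0.\end{cases}$$

Both expressions vanish when all active bits of the row agree, and are at most $-\beta$ otherwise. All contributions are now nonpositive. They all vanish for exactly one configuration per independent set. In every other configuration, one of them is at most $-\beta$.

*Type II.* Let $x\in\mathcal K$ cross $y$. Since the structure does not have type III, the PRVs in $V_x\cap V_y$ are continuous and are switched by neither logvar. Take a shortest path inside $V_x$ from a discrete PRV to $V_x\cap V_y$. Continue it inside that component to a $y$-port. This gives a selected path

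$$Z\to U_1-\dots-U_a-C_1-\dots-C_b-w,$$

with $U_j\in V_x\setminus V_y$ and $C_j\in V_x\cap V_y$. Only $Z$ is discrete, and $a,b\ge1$. Let $Z$ be a fair bit. The remainder is an arm with port $w$ and switched PRV $U_1$. Deleting the port atoms leaves one tree per row.

Take one row for each vertex of $G$ and one column for each edge. Block the atom of $C_1$ in every cell whose vertex and edge are not incident. If $C_1$ is a collider, it has no selected child, and we omit its reading. Otherwise we give it the exact value zero.

In a given row, consider the route from the noise node of $U_1$ to the node adjacent to a column's port atom. It uses the noise node of that column's $C_1$ if $C_1$ is a collider, and its value node otherwise. Blocking deletes this node, so $g_{jw}=0$ in blocked cells. In the other cells of row $j$, symmetry gives a common value $g_j$. By Lemma 7, $1/|g_j|$ is polynomially bounded.

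Put $v_j=\xi_j\theta/g_j$, where $\theta=\lceil\sqrt\beta\,\rceil$, with $\xi_j=1$ on one side of $G$ and $\xi_j=\sigma_w$ on the other. By (9), the exponent at $\tau=0$ is

$$-\theta^2\sum_{\{j,j'\}\text{ edge}}z_jz_{j'}$$

up to linear terms, as required.

In all cases, we use the same $\tau$ in every arm and let the weights cancel the factors hidden by $\doteq$. The function $\Psi_z(\tau)$ is the sum of the functions $f_z(\tau)$ and of the link and linear terms above, which do not depend on $\tau$. □

### 7.4. Lower bounds and classification

The evidence $e_\tau$ becomes unbounded as $\tau\to0$, so we cannot evaluate $F(0)$ directly. We recover it from values at inverse-polynomial $\tau$, which keeps $R$ polynomial.

**Theorem 2.** *Consider a type III structure with complete evidence, or a type II structure with arbitrary evidence. There is a fixed choice of parameters, with $\eta,\zeta\in\{0,1\}$ and $\lambda\in\{\frac12,1\}$, for which the inference problem of Definition 3 is #P-hard under Turing reductions. For the same parameters, an FPRAS for $p(e)$ would give an FPRAS for #BIS.*

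**Proof.** Apply Lemma 10 with $\beta=N+3$, so that $|F(0)-i(G)|\le1/8$. Choose a polynomially bounded $\ell$ with $|F|\le2^\ell$ on the disc. Put $m=\ell+3$ and $\tau_0=\rho/(4m)$.

By Cauchy's estimate, $|F^{(m)}|\le m!\,(2/\rho)^m2^\ell$ on $[0,m\tau_0]$. The $m$-th finite difference therefore satisfies

$$\Big|F(0)-\sum_{j=1}^m(-1)^{j-1}\binom mjF(j\tau_0)\Big|\le\tau_0^m\,m!\,(2/\rho)^m\,2^\ell\le2^{\ell-m}=\tfrac18 .$$

Obtaining each $F(j\tau_0)$ with relative error $2^{-\ell-m-3}$ adds an error of at most $1/8$. Rounding the sum then gives $i(G)$. All $m$ instances have polynomial size, including their unary bounds $R$ and $k$.

For an approximation with accuracy $\alpha$, take $\beta=N+O(\log(2/\alpha))$, so that $F(0)=(1\pm\alpha/4)\,i(G)$. By the Schwarz lemma, $|\Psi_z(\tau)-\Psi_z(0)|$ is at most a polynomial times $\tau/\rho$, uniformly in $z$. A single inverse-polynomial $\tau$ thus gives $F(\tau)=(1\pm\alpha/2)\,i(G)$. □

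The lower bounds transfer to the posterior probability of a single discrete atom, computed with exponentially small or inverse-polynomial additive error, respectively. Indeed, fix the discrete atoms one after another to values of approximately largest posterior probability. This changes only the weights. The chain rule then recovers $p(e)$ from those probabilities and one Gaussian density.

**Theorem 3** *(Trichotomy).* *For every structure in the sense of Section 2.1, the inference problem of Definition 3 has the following complexity.*

| Type | $g$-liftable evidence, any fixed $g\ge1$ | Arbitrary evidence |
|---|---|---|
| I | polynomial time | polynomial time |
| II | polynomial time | #P-hard |
| III | #P-hard | #P-hard |

*Each #P-hard case is also #BIS-hard to approximate.*

**Proof.** Combine Theorems 1 and 2. Complete evidence is $g$-liftable for every $g$. □

## 8. Conclusion and future work

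We have classified parameterized CLG networks by a test on their logvars. Discrete randvars and crossing logvars can coexist in a tractable model, even when all observed values differ. This requires that no crossing be switched by one of its own logvars and, in general, that the evidence form complete blocks. In that situation the grouping of evidence from [2] reduces the network to a tree of totals. Violating the first condition, or dropping the second for a type II structure, makes inference #P-hard.

Three questions remain. First, our algorithm establishes tractability but has a large exponent, and we have not implemented it. Unlike the lifted construction in [2], it also depends polynomially on the number of unobserved individuals. Second, the classification concerns structures with the full evidence language of Definition 2. Particular parameter values, or a ban on noisy readings and soft evidence, may make further cases tractable. Third, discrete children of continuous parents and aggregated discrete parents lie outside Definition 1 and would need their own classification.
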